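\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\setlist[enumerate]{label=(\alph*),itemsep=1pt,topsep=3pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Yc}{\mathcal Y^{\mathrm{cor}}}
\newcommand{\Ybar}{\overline Y}
\newcommand{\Phat}{\widehat P}
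\newcommand{\Rhat}{\widehat{\mathcal R}}
\newcommand{\rhorel}{\rho^{\mathrm{rel}}}
\newcommand{\PiG}{\Pi_{\mathrm G}}
\newcommand{\PiGh}{\widehat\Pi_{\mathrm G}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\eN}{e^{-N/C}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Exponential Optimality and Constant Sample Complexity\\ for Weakly-Coupled MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider planning and learning in average-reward weakly-coupled Markov decision processes (WCMDPs) with $N$ arms of finitely many types, several actions, and several budgets. Exponentially small optimality gaps have been known for restless bandits. For general WCMDPs the best known gap is $O(1/N)$, and the linear program (LP) used as the benchmark is itself inaccurate at that order. We pass this barrier by identifying the optimal policy. Under non-degeneracy, local stability and ergodicity conditions, we prove that for large $N$ every optimal action in a fixed neighborhood of the LP state distribution solves a one-step integer program built from the LP dual. The resulting policy has optimality gap $e^{-\Omega(N)}$ whenever the costs are rational, and for almost every reward function otherwise. Its plug-in version attains the same gap from a number of samples that does not depend on $N$. Earlier bounds needed exponentially many samples for this accuracy, even for restless bandits. With rational costs and $n$ samples per state-action pair, the statistical error is $O(1/(N\sqrt n))$ uniformly over nearby models, and this rate is tight. Without a simulator, an efficient algorithm has total regret $O(N+Te^{-\Omega(N)})$ over $T$ steps against the true optimum. The proofs combine Gomory's corner relaxation with a smoothing argument, which shows that it does not pay to plan for future rounding losses.
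\end{abstract}

\noindent\textbf{Keywords:} Weakly-coupled MDPs, restless bandits, exponential optimality, sample complexity, corner relaxation.

\section{Introduction}

A \emph{weakly-coupled Markov decision process} (WCMDP) is a collection of $N$ small MDPs, called arms, that move independently but draw on common budgets at every step \citep{hawkins,adelman}. It is a standard model for allocating maintenance crews, servers or treatments over time. The best understood special case is the \emph{restless bandit} (RB) of \citet{whittle}, which has two actions and one constraint on the number of active arms. Exact optimization is intractable in general \citep{papadimitriou}. The theory therefore looks for simple policies whose optimality gap, measured in long-run average reward per arm, vanishes quickly as $N$ grows.

For non-degenerate and locally stable RBs the gap can be made exponentially small in $N$ \citep{ggy-whittle,ggy-lp,hong-exp}. This result has not survived either of two natural changes to the problem. The first is to allow general actions and costs. The best known gap is then $O(1/N)$ \citep{hong-wcmdp}. The obstacle is that the known proofs compare a policy with a linear programming (LP) relaxation. With general costs an integer allocation cannot use the budgets exactly, so even the optimal policy can fall short of the LP by order $1/N$. The second change is to make the dynamics unknown. \citet{wu} give finite-sample guarantees that are polynomial in $N$, with a statistical error of order $N/\sqrt n$ from $n$ samples per state-action pair. To certify an exponentially small gap their bound needs exponentially many samples, even for RBs. They leave efficient online learning as an open direction.

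These limitations lead to the question studied here.
\begin{quote}
\emph{Is there a simple policy with an exponentially small optimality gap for general WCMDPs, and how much data does it take to learn one?}
\end{quote}
We answer it for non-degenerate, locally stable WCMDPs with finitely many arm types and ergodic dynamics (Assumptions~\ref{ass:reg} and~\ref{ass:noise}). The policy is essentially the classical Lagrangian heuristic. It takes the single-armed action values from the dual LP and, at each step, maximizes their sum over feasible integer allocations. Far from the LP fixed point it uses a known steering rule instead. We prove four results.
\begin{itemize}[itemsep=1pt]
\item \emph{Exact optimality} (Theorem~\ref{thm:exact}). For large $N$, throughout a fixed neighborhood of the LP state distribution, every optimal action of the $N$-armed MDP solves this one-step integer program. Optimal policies spend an exponentially small fraction of time outside the neighborhood.
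\item \emph{Planning} (Theorem~\ref{thm:plan}). The gap is $e^{-\Omega(N)}$ if the costs are rational, and for almost every reward function if they are not. For rational costs we also determine the optimal gain up to an exponentially small error.
\item \emph{Learning} (Theorem~\ref{thm:learn}). The plug-in policy has the same gap, with probability $1-\eta$, after $O(\log(1/\eta))$ samples. One data set serves all $N$ at once. For rational costs the locally uniform statistical error is $O(1/(N\sqrt n))$, so it decreases with the number of arms.
\item \emph{Online learning} (Theorem~\ref{thm:online}). Without a simulator, the regret summed over all arms and $T$ steps is $O(N+Te^{-\Omega(N)})$. Up to exponentially long horizons, this is the reward of a bounded number of steps.
\end{itemize}
Theorem~\ref{thm:lower} shows that the rate $1/(N\sqrt n)$ is tight. It also shows that rounding the LP allocation loses order $1/N$ against the true optimum, so the improvement requires a different policy as well as a different proof.

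The main difficulty is to bound the reward of \emph{every} policy more accurately than the LP does. We write the shortfall from the LP as a sum of nonnegative one-step losses. The smallest possible loss in a given state is described by the corner relaxation of \citet{gomory65,gomory69}. It is bounded, and it depends on arithmetic features of the state counts, such as their parities. A policy might accept a larger loss today in order to reach counts that round better tomorrow. We show that this never pays: random transitions erase the arithmetic features, and suppressing the randomness costs far more than it saves. The same picture explains why learning is cheap. The optimal action is chosen from a bounded list of integer corrections to a linear allocation that is unchanged by small changes of the kernel. A model of constant accuracy is enough to rank that list.

\section{Related Work}

Three lines of work are closest to ours.

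\emph{Planning for average-reward RBs and WCMDPs.}
Asymptotic optimality of index and priority policies goes back to \citet{weber} and \citet{verloop}. Exponential rates for RBs were proved by \citet{ggy-whittle,ggy-lp} under a global attractor condition, and by \citet{hong-exp} under local stability; see also \citet{gast-mpc}. For general WCMDPs, \citet{goldsztajn} obtain a gap of $o(1)$, and \citet{zhang} obtain $O(1/\sqrt N)$ even when all arms differ. The closest planning result is the $O(1/N)$ gap of \citet{hong-wcmdp} for identical arms. We use their locally linear control and their notions of non-degeneracy and local stability, together with the weighted norm of \citet{hong-exp}. Our steering rule is that of \citet{goldsztajn} and \citet{yan}. \citet{fu} study exponential convergence in probability, which concerns the chance of a deviation rather than the size of the expected gap.

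\emph{Rounding and benchmarks beyond the LP.}
Acting greedily with respect to Lagrangian value functions was proposed by \citet{hawkins} and studied by \citet{adelman}. The rule is theirs; our contribution is its optimality. For finite horizons, $O(1/N)$ gaps under non-degeneracy are due to \citet{brown} and \citet{ggy-reopt}. Exponential rates in that literature require that the fractional allocation can be rounded without loss. \citet{yan-gauss} go beyond the LP for degenerate finite-horizon RBs, where the error comes from Gaussian fluctuations rather than from integrality. Corner relaxations, and the periodicity of their values, come from static integer programming \citep{gomory65,gomory69}. Our smoothing lemma uses the classical device of extracting fair coins from lattice variables \citep{mcdonald}.

\emph{Learning.}
The starting point of this paper is \citet{wu}. They prove plug-in gaps of $\widetilde O(N/\sqrt n)+O(1/\sqrt N)$ for fully heterogeneous WCMDPs and $\widetilde O(N/\sqrt n)+e^{-\Omega(N)}$ for homogeneous RBs. They also show that the LP solution of an RB keeps its structure under small model errors. Lemma~\ref{lem:perturb} is a qualitative WCMDP version of that result. Our results remove their statistical term for RBs under their assumptions, and extend the conclusion to WCMDPs with finitely many types. We do not treat fully heterogeneous arms. Online results for RBs, in various observation models, include algorithms with exponential running time \citep{ortner}, algorithms for special dynamics \citep{wang}, and guarantees relative to an index policy \citep{xiong}.

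\section{Problem Setup}

\paragraph{General notation.}
Frequencies and counts are row vectors. Rewards, costs and values are column vectors. We write $\nu f$ for the mean of a function $f$ under a law $\nu$, and $\dTV$ for total variation distance. The letter $C$ denotes a positive constant that may grow from line to line. It may depend on the single-armed model, the budget levels and the type fractions. It never depends on $N$, the sample size, the confidence level, the horizon or the initial state. ``For large $N$'' means for $N\ge C$.

\subsection{Weakly-Coupled MDPs}

There are $M$ types of arms. Type $j$ has a finite state space $\cS_j$ and makes up a fraction $\beta_j>0$ of the arms. We consider those $N$ for which every $N\beta_j$ is an integer. Identical arms correspond to $M=1$. Let $\cS$ be the disjoint union of the $\cS_j$, let $\cA$ be the finite action set, and put $S=|\cS|$ and $A=|\cA|$. The transition kernel is a stochastic matrix $P\in\R^{SA\times S}$. All kernels in this paper preserve types.

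The reward is $r\in\R^{SA}$. For $k=1,\dots,K$ there is a cost vector $c_k\in[0,c_{\max}]^{SA}$ and a per-step budget $N\alpha_k$, where $c_{\max},\alpha_k>0$. The null action $0\in\cA$ has $c_k(s,0)=0$ for all $k$ and $s$.

Let $X_t(s)$ be the number of arms in state $s$ at time $t$, and let $Y_t(s,a)$ be the number of those that take action $a$. Define $J$ by $(yJ)(s)=\sum_a y(s,a)$, and write $x(\cS_j)=\sum_{s\in\cS_j}x(s)$. Put
\[
\cX=\{x\ge0: x(\cS_j)=\beta_j\ \forall j\},\qquad
\cX_N=N\cX\cap\Z^S,\qquad
\cV=\{v\in\R^S: v(\cS_j)=0\ \forall j\}.
\]
The feasible actions at $X\in\cX_N$ are
\[
\cY(X)=\{Y\in\Z_{\ge0}^{SA}:\ YJ=X,\ Yc_k\le N\alpha_k\ \forall k\}.
\]
For a nonnegative integer vector $Y$, let $\nu_Y$ be the law of the state counts obtained by moving $Y(s,a)$ arms according to $P(\cdot\mid s,a)$, all independently. Given the past, $X_{t+1}$ has law $\nu_{Y_t}$. Rewards and constraints depend only on counts, so the $N$-armed system is an MDP on $\cX_N$.

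\paragraph{Performance criterion.}
For a policy $\Pi$, possibly randomized and history-dependent, let
\[
R_T^\Pi(X)=\E^\Pi\Big[\sum_{t<T}Y_tr\ \Big|\ X_0=X\Big],\qquad
\rho^\Pi(X)=\liminf_{T\to\infty}\frac{R_T^\Pi(X)}{NT}.
\]
Their suprema over policies are $R_T^\star(X)$ and $\rho^\star(X)$. The optimality gap is $\rho^\star(X)-\rho^\Pi(X)$. We use two standard facts about finite MDPs \citep[Section~9.1]{puterman}. Some stationary policy attains $\rho^\star$ at every state. If $\rho^\star$ is constant, then the optimality equation
\begin{equation}\label{eq:acoe}
N\rho^\star+H(X)=\max_{Y\in\cY(X)}\{Yr+\nu_YH\},\qquad X\in\cX_N,
\end{equation}
has a solution $H$.

\subsection{LP Relaxation}

Imposing the budgets only on average gives the LP
\begin{equation}\label{eq:lp}
\rhorel=\max\{yr:\ y\ge0,\ yP=yJ,\ (yJ)(\cS_j)=\beta_j\ \forall j,\ yc_k\le\alpha_k\ \forall k\}.
\end{equation}
Its dual minimizes $\sum_j\beta_j\zeta_j+\sum_k\alpha_k\lambda_k$ over $\zeta\in\R^M$, $\lambda\in\R^K_{\ge0}$ and $h\in\R^S$, subject to
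\begin{equation}\label{eq:dual}
\Delta(s,a)\triangleq\zeta_j+h(s)+\sum_k\lambda_kc_k(s,a)-Q(s,a)\ge0
\quad(s\in\cS_j,\ a\in\cA),\qquad Q\triangleq r+Ph.
\end{equation}
Fix optimal solutions $y^\star$ and $(\zeta,\lambda,h)$. Let $\mu^\star=y^\star J$, let $B$ be the support of $y^\star$, and let $\cK=\{k:y^\star c_k=\alpha_k\}$. By complementary slackness, $\Delta=0$ on $B$ and $\lambda_k=0$ for $k\notin\cK$. We write $\R^B$ for the row vectors supported on $B$.

We call $y^\star$ \emph{non-degenerate} if $w\mapsto(wJ,(wc_k)_{k\in\cK})$ is a bijection from $\R^B$ to $\R^S\times\R^{\cK}$. There is then a unique matrix $D\in\R^{S\times SA}$ with rows in $\R^B$ such that $DJ=I$ and $Dc_k=0$ for $k\in\cK$. The fractional allocation
\[
\Ybar(X)\triangleq Ny^\star+(X-N\mu^\star)D
\]
has state counts $X$, uses only pairs in $B$, and exhausts the budgets in $\cK$.

Let $\Phi$ be the matrix that acts as $v\mapsto vDP$ on $\cV$ and as zero on $\cV^\perp$. It maps $\cV$ into itself. We call $y^\star$ \emph{locally stable} if the spectral radius of $\Phi$ is less than one. In that case put $U=\sum_{i\ge0}\Phi^i(\Phi^\top)^i$ and $\norm v_U=(vUv^\top)^{1/2}$. Since $\norm{v\Phi}_U^2=\norm v_U^2-\norm v_2^2$,
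\begin{equation}\label{eq:contract}
\norm v_2\le\norm v_U,\qquad \norm{v\Phi}_U\le q\norm v_U,\qquad q\triangleq(1-1/\lambda_{\max}(U))^{1/2}<1.
\end{equation}

\section{Planning and Learning with the Greedy Policy}\label{sec:policy}

\subsection{The Reference Policy}

Suppose that $\mu^\star>0$ and that $y^\star$ is non-degenerate and locally stable. Define
\[
\sigma=\min\Big\{\min_{(s,a)\in B}y^\star(s,a),\ \min_{k\notin\cK}\frac{\alpha_k-y^\star c_k}{c_{\max}}\Big\},
\qquad d=\sum_{s,i}|D_{s,i}|,\qquad \varepsilon=\frac{\sigma}{8d}.
\]
Note that $\norm{vD}_1\le d\norm v_U$. Let $\cR(u)=\{X\in\cX_N:\norm{X/N-\mu^\star}_U\le u\}$ and $\cR=\cR(\varepsilon)$. The \emph{greedy policy} $\PiG$ is the following stationary policy.

\paragraph{Greedy step.} If $X\in\cR$, choose a solution of
\begin{equation}\label{eq:ip}
\max\{YQ:\ Y\in\cY(X)\},\tag{IP}
\end{equation}
with any fixed rule for ties.

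\paragraph{Steering step.} Let $\theta=\min\{1,\min_k\alpha_k/c_{\max}\}$. Let $\pi^\circ$ give probability $\theta/A$ to each nonnull action and the remaining probability to action $0$. Write $(x\circ\pi^\circ)(s,a)=x(s)\pi^\circ(a)$. For $x\in\cX$ put
\[
m(x)=\min_s\frac{x(s)}{\mu^\star(s)},\qquad \psi(x)=m(x)y^\star+(x-m(x)\mu^\star)\circ\pi^\circ.
\]
Then $\psi(x)\ge0$, $\psi(x)J=x$ and $\psi(x)c_k\le\alpha_k$. For a real vector $Y$ with $YJ$ integral, let $\lfloor Y\rfloor$ be obtained by rounding down the entries with $a\ne0$ and giving the remainder in each state to action $0$. This increases no cost and moves $Y$ by at most $2SA$ in $\ell_1$. If $X\notin\cR$, the policy chooses $\lfloor N\psi(X/N)\rfloor$.

\paragraph{Computation.} Exact dynamic programming has $\Theta(N^{S-M})$ states. In contrast, $\PiG$ solves \eqref{eq:lp} once. For large $N$, Lemma~\ref{lem:corner} confines the solutions of \eqref{eq:ip} on $\cR$ to a bounded distance from $\Ybar(X)$. They can therefore be found with a number of arithmetic operations that does not depend on $N$. For integer costs, \eqref{eq:ip} is also solved by the usual knapsack recursion in $O(NA(Nc_{\max}+1)^K)$ steps, whatever the value of $S$.

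\subsection{Plug-In and Online Versions}

As in \citet{wu}, rewards and costs are known and $P$ is not. With a generative model we draw $n$ independent transitions from each state-action pair and form the empirical kernel $\Phat$. The learned policy $\PiGh$ is the greedy policy of the model $\Phat$. If the construction is not defined for $\Phat$, we use an arbitrary feasible policy. Hats mark quantities computed from $\Phat$, and all policies are evaluated under the true kernel $P$.

Write $\norm{\Phat-P}=\max_{s,a}\norm{\Phat(\cdot\mid s,a)-P(\cdot\mid s,a)}_1$. Hoeffding's inequality and a union bound over pairs and sign vectors give
\begin{equation}\label{eq:sample}
\P\big(\norm{\Phat-P}>\delta\big)\le SA\,2^Se^{-n\delta^2/2}.
\end{equation}

In the online setting there is no simulator, and the learner observes the transitions of its $N$ arms. The policy $\Pi_{\mathrm{on}}$ plays $\lfloor X_t\circ\pi^\circ\rfloor$ until every pair has been tried $N$ times. It then forms $\Phat$ from the first $N$ transitions of each pair and follows $\PiGh$ forever. It respects all budgets at every step. It needs neither the horizon nor any constant that depends on $P$.

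\section{Main Results}

\subsection{Main Results for WCMDPs}

\begin{assumption}[Regularity]\label{ass:reg}
The LP solutions satisfy the following conditions.
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item \textbf{(Ergodicity)} $\mu^\star>0$, and the chain $P^{\pi^\star}$ induced by $\pi^\star(a\mid s)=y^\star(s,a)/\mu^\star(s)$ is irreducible and aperiodic on each $\cS_j$.
\item \textbf{(Non-degeneracy and local stability)} $y^\star$ is non-degenerate and locally stable.
\item \textbf{(Strict gaps)} $\Delta(s,a)>0$ for $(s,a)\notin B$, and $\lambda_k>0$ for $k\in\cK$.
\end{itemize}
\end{assumption}

\begin{assumption}[Connected noise]\label{ass:noise}
Join two states $s'$ and $s''$ if $P(s'\mid s,a)P(s''\mid s,a)>0$ for some $(s,a)\in B$. The resulting graph is connected on each $\cS_j$.
\end{assumption}

Assumption~\ref{ass:reg} is the WCMDP form of Assumptions~2 and~3 of \citet{wu}. Given ergodicity, Assumption~\ref{ass:noise} holds if each type has one pair in $B$ whose transition law has full support. It also holds if every pair in $B$ has a positive probability of staying put.

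Our assumptions are stronger than those of \citet{hong-wcmdp}, who allow transient states, several LP solutions and disconnected noise. The difference concerns only a null set of instances. Indeed, suppose that $M=1$, that $P$ has positive entries and that \eqref{eq:lp} has a unique solution. Ergodicity and connected noise are then automatic, and strict complementarity gives strict gaps. Moreover $y^\star$ is a vertex, so $|B|\le S+|\cK|$, and their rank condition becomes our non-degeneracy condition.

The first theorem describes the optimal policy of the $N$-armed MDP.

\begin{theorem}[Exact optimality]\label{thm:exact}
Under Assumptions~\ref{ass:reg} and~\ref{ass:noise}, for large $N$ the optimal gain $\rho^\star$ does not depend on the initial state. Moreover:
\begin{enumerate}
\item For every solution $H$ of \eqref{eq:acoe}, the function $H(X)-Xh$ varies by at most $C\log N$ on $\cR$.
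\item For every solution $H$ and every $X\in\cR$, each maximizer in \eqref{eq:acoe} solves \eqref{eq:ip}. In particular, if \eqref{eq:ip} has a unique solution at $X$, it is the unique optimal action.
\item Under any optimal stationary policy, the expected long-run fraction of steps at which $X_t\notin\cR$ or $Y_t$ does not solve \eqref{eq:ip} is at most $C\eN$.
\end{enumerate}
\end{theorem}

What remains is the choice among tied solutions of \eqref{eq:ip}. It is harmless under either of the following conditions.
\begin{itemize}[leftmargin=3em,itemsep=0pt]
\item[\textbf{(R)}] The cost vectors $c_k$, $k\in\cK$, are rational.
\item[\textbf{(T)}] There are no ties: $wQ\ne0$ for every nonzero $w\in\Z^{SA}$ with $wJ=0$.
\end{itemize}
Condition (R) places no restriction on rewards, budgets or transition probabilities. For any real costs, (T) holds for almost every reward vector that satisfies Assumption~\ref{ass:reg} (Appendix~\ref{app:generic}).

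\begin{theorem}[Exponential optimality]\label{thm:plan}
Under Assumptions~\ref{ass:reg} and~\ref{ass:noise}, the following hold for all $N$ and all $X\in\cX_N$.
\begin{enumerate}
\item If (R) or (T) holds, then $\rho^\star(X)-\rho^{\PiG}(X)\le C\eN$.
\item In all cases, $\rho^\star(X)-\rho^{\PiG}(X)\le CN^{-3/2}\log(2N)$.
\item If (R) holds, then
\[
\Big|\rho^\star(X)-\Big(\rhorel-\frac{\bar g_N}{N}\Big)\Big|\le C\eN.
\]
Here $\bar g_N$, defined in \eqref{eq:gbar}, is the average value of a fixed number of static integer programs. It is bounded, and it is periodic in $N$ if the $\alpha_k$ are rational.
\end{enumerate}
\end{theorem}

The next theorem involves a constant $\gamma\in(0,1]$, defined in \eqref{eq:gamma}, which does not depend on $N$. It measures how close \eqref{eq:ip} comes to a tie without having one.

\begin{theorem}[Sample complexity]\label{thm:learn}
Let Assumptions~\ref{ass:reg} and~\ref{ass:noise} hold, let $\eta\in(0,1)$, and put $\iota=S+\log(SA/\eta)$. Each of the following holds with probability at least $1-\eta$, simultaneously for all $N$ and $X$.
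\begin{enumerate}
\item If (R) or (T) holds and $n\ge C\iota/\gamma^2$, then $\rho^\star(X)-\rho^{\PiGh}(X)\le C\eN$.
\item If (R) holds and $n\ge C\iota$, then
\[
\rho^\star(X)-\rho^{\PiGh}(X)\le\frac CN\sqrt{\frac\iota n}+C\eN.
\]
One constant $C$ works here for all true kernels in a neighborhood of $P$.
\end{enumerate}
\end{theorem}

Thus any gap $\epsilon\ge C\eN$ is reached with a sample size that depends on neither $\epsilon$ nor $N$. Part (b) is the relevant bound for kernels close to a tie, where $\gamma$ is small.

\begin{theorem}[Online learning]\label{thm:online}
Let Assumptions~\ref{ass:reg} and~\ref{ass:noise} hold, together with (R) or (T). Then for all $N$, $T$ and $X$,
\[
R_T^\star(X)-R_T^{\Pi_{\mathrm{on}}}(X)\le CN+CT\eN.
\]
\end{theorem}

\subsection{Main Results for RBs}

A homogeneous RB has $M=1$, $\cA=\{0,1\}$ and the equality constraint $\sum_sY(s,1)=\alpha N$, where $0<\alpha<1$ and $\alpha N$ is an integer. Its multiplier $\lambda$ is unrestricted, so we drop the requirement $\lambda>0$. Assumption~\ref{ass:reg} is then the same as Assumptions~2 and~3 of \citet{wu}. To respect the equality we take $\pi^\circ(1)=\alpha$, and we let $\lfloor Y\rfloor$ round each $Y(s,1)$ up or down so that their sum is preserved. Problem \eqref{eq:ip} is solved by sorting the states by $Q(s,1)-Q(s,0)$.

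\begin{theorem}\label{thm:rb}
For a homogeneous RB that satisfies Assumption~\ref{ass:reg}, the conclusions of Theorem~\ref{thm:learn}(a), with $\gamma=1$, and of Theorem~\ref{thm:online} hold. Assumption~\ref{ass:noise} is not needed.
\end{theorem}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
There is a family of two-state WCMDPs with integer costs, differing only in their kernels $P_b$, $|b|\le1/16$, that satisfy Assumptions~\ref{ass:reg} and~\ref{ass:noise} and $\norm{P_b-P_0}=2|b|$, with the following properties.
\begin{enumerate}
\item For $b=0$ we have $\rho^\star=\rhorel-1/(4N)$. Every policy that uses only pairs in $B$ and the null action has gap at least $1/(4N)$.
\item Let $N\ge2$ and $b=1/(16\sqrt n)$, and fix an initial state. Consider any algorithm that maps $n$ samples per pair to a stationary policy. Under one of $P_b$ and $P_{-b}$, its gap is at least $1/(48N\sqrt n)$ with probability at least $2/5$.
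\end{enumerate}
In addition, Assumption~\ref{ass:noise} cannot be removed from Theorem~\ref{thm:plan}:
\begin{enumerate}[start=3]
\item There is a three-state WCMDP that satisfies Assumption~\ref{ass:reg} and (R), for which $\PiG$ has gap at least $(1-o(1))/N$ along an infinite sequence of $N$.
\end{enumerate}
\end{theorem}

Part (a) applies to the ID policy of \citet{zhang} and to the rounding rule of \citet{hong-wcmdp}. Part (b) matches the first term of Theorem~\ref{thm:learn}(b). Some restriction such as stationarity is needed there, because a history-dependent policy can go on learning.

\section{A Rounding-Loss Framework}\label{sec:framework}

This section develops the tools used in all the proofs. Assumption~\ref{ass:reg} is in force throughout. Assumption~\ref{ass:noise} is used only in Lemma~\ref{lem:smooth}.

\subsection{Step 1: From Rewards to Rounding Losses}

Let $\cL_N=\{X\in\Z^S:X(\cS_j)=N\beta_j\ \forall j\}$, which contains $\cX_N$. For a real vector $Y$ with $YJ=X\in\cL_N$, define the \emph{loss}
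\begin{equation}\label{eq:loss}
\ell(Y)\triangleq Y\Delta+\sum_{k\in\cK}\lambda_k(N\alpha_k-Yc_k)=N\rhorel+Xh-YQ.
\end{equation}
The second equality follows from \eqref{eq:dual} and strong duality. So \eqref{eq:ip} minimizes $\ell$ over $\cY(X)$, and $0\le\ell\le CN$ on $\cY(X)$. Write $\ell_t=\ell(Y_t)$. Since $\E[Y_tPh]=\E[X_{t+1}h]$, summing \eqref{eq:loss} gives the standard identity
\begin{equation}\label{eq:telescope}
R_T^\Pi(X)=TN\rhorel-\sum_{t<T}\E\ell_t+\E[(X_0-X_T)h],\qquad |(X_0-X_T)h|\le CN.
\end{equation}
Maximizing the gain is therefore the same as minimizing the average loss.

The \emph{corner relaxation} drops the inequalities that are slack at $y^\star$ and keeps integrality:
\begin{gather*}
\Yc(X)=\{Y\in\Z^{SA}:\ YJ=X,\ Y\ge0\text{ off }B,\ Yc_k\le N\alpha_k\ \forall k\in\cK\},\\
g(X)=\min_{Y\in\Yc(X)}\ell(Y).
\end{gather*}
Since $\cY(X)\subseteq\Yc(X)$, every policy has $\ell_t\ge g(X_t)$. We call $Y$ \emph{central} if $\norm{Y-Ny^\star}_1\le\sigma N/2$. A central vector is at least $\sigma N/2$ on $B$.

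\begin{lemma}\label{lem:corner}
There are constants $\kappa>0$, $G\ge0$ and $\gamma\in(0,1]$, independent of $N$, such that for all $X\in\cL_N$ and $Y\in\Yc(X)$:
\begin{enumerate}
\item $\norm{Y-\Ybar(X)}_1\le\kappa\,\ell(Y)$.
\item The minimum $g(X)$ is attained, and $0\le g(X)\le G$.
\item Either $\ell(Y)=g(X)$ or $\ell(Y)\ge g(X)+\gamma$.
\item If $X\in\cR(2\varepsilon)$ and $\ell(Y)\le\sigma N/(4\kappa)$, then $Y$ is central and $Y\in\cY(X)$.
\end{enumerate}
In particular, for large $N$ and $X\in\cR(2\varepsilon)$, the solutions of \eqref{eq:ip} are central and have loss $g(X)$.
\end{lemma}

\begin{proof}
(a) By non-degeneracy, the linear map
\begin{equation}\label{eq:inj}
w\mapsto\big((w(s,a))_{(s,a)\notin B},\ (-wc_k)_{k\in\cK}\big)
\end{equation}
is injective on $\{w:wJ=0\}$. Apply it to $w=Y-\Ybar(X)$. The image consists of the nonnegative numbers $Y(s,a)$, $(s,a)\notin B$, and $N\alpha_k-Yc_k$, $k\in\cK$. By injectivity, $\norm w_1$ is at most a constant times their sum. By strict gaps, $\ell(Y)$ is a combination of these numbers with positive coefficients.

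(b) The vector $\lfloor\Ybar(X)\rfloor$ belongs to $\Yc(X)$. Since $\ell(\Ybar(X))=0$, its loss is at most $G\triangleq2SA\norm Q_\infty$. By (a), the loss is nonnegative on $\Yc(X)$ and has finite sublevel sets.

(c) Define
\begin{equation}\label{eq:gamma}
\gamma=\min\Big(\{1\}\cup\{|wQ|:\ w\in\Z^{SA},\ wJ=0,\ \norm w_1\le\kappa(2G+1),\ wQ\ne0\}\Big)>0.
\end{equation}
Let $Y^\circ$ attain $g(X)$. If $\ell(Y)\le g(X)+1$, then $w=Y^\circ-Y$ has $\norm w_1\le\kappa(2G+1)$ by (a), and $\ell(Y)-g(X)=wQ$.

(d) We have $\norm{\Ybar(X)-Ny^\star}_1\le2d\varepsilon N=\sigma N/4$, so $Y$ is central by (a). By the definition of $\sigma$, a central vector satisfies all the dropped inequalities.
\end{proof}

Suppose that (R) holds. Then $D$ is rational, and we fix an integer $L\ge2$ for which $LD$ is integral. Let $\Lambda=\cV\cap\Z^S$. For $v\in\Lambda$, the map $Y\mapsto Y+LvD$ is a loss-preserving bijection from $\Yc(X)$ to $\Yc(X+Lv)$. Hence $g$ is constant on the cosets of $L\Lambda$, and we can define
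\begin{equation}\label{eq:gbar}
\bar g_N=L^{-(S-M)}\sum_{X\in\cL_N/L\Lambda}g(X)\in[0,G].
\end{equation}

\subsection{Step 2: Small Losses Force Contraction}

Let $\xi_{t+1}=X_{t+1}-Y_tP$. By Hoeffding's inequality, under any policy and conditionally on the history up to $Y_t$,
\begin{equation}\label{eq:hoeffding}
\P(\norm{\xi_{t+1}}_U>uN)\le2Se^{-u^2N/C},\qquad u>0.
\end{equation}
We also have the identity
\[
X_{t+1}-N\mu^\star=(X_t-N\mu^\star)\Phi+(Y_t-\Ybar(X_t))P+\xi_{t+1}.
\]
With \eqref{eq:contract} and Lemma~\ref{lem:corner}(a) it gives, for \emph{every} policy,
\begin{equation}\label{eq:rec}
\norm{X_{t+1}-N\mu^\star}_U\le q\norm{X_t-N\mu^\star}_U+C\ell_t+\norm{\xi_{t+1}}_U.
\end{equation}
Put $\omega=(1-q)/4$ and $\cR^\pm=\cR((1\pm\omega)\varepsilon)$.

\begin{lemma}\label{lem:contract}
There are constants $T_1$ and $u_0\in(0,\sigma/(4\kappa)]$ such that the following hold for large $N$, under any policy.
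\begin{enumerate}
\item If $X_t\in\cR^+$, $\ell_t\le3G$ and $\norm{\xi_{t+1}}_U\le\omega\varepsilon N$, then $X_{t+1}\in\cR^-$. Hence $\nu_Y(\cR^-)\ge1-C\eN$ whenever $X\in\cR^+$, $Y\in\cY(X)$ and $\ell(Y)\le3G$.
\item For $t\ge T_1$,
$\displaystyle\P(X_t\notin\cR)\le\sum_{i=t-T_1}^{t-1}\P(\ell_i>u_0N)+C\eN$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $q(1+\omega)\le1-3\omega$, part (a) follows from \eqref{eq:rec} and \eqref{eq:hoeffding}. For (b), choose $T_1\ge1$ with $q^{T_1}\max_{x\in\cX}\norm{x-\mu^\star}_U\le\varepsilon/2$. Suppose that $\ell_i\le u_0N$ and $\norm{\xi_{i+1}}_U\le u_0N$ for $t-T_1\le i<t$. Iterating \eqref{eq:rec} gives $\norm{X_t/N-\mu^\star}_U\le\varepsilon/2+(C+1)u_0/(1-q)$. This is at most $\varepsilon$ for a small constant $u_0$. A union bound and \eqref{eq:hoeffding} finish the proof.
\end{proof}

\subsection{Step 3: Noise Smooths the Next State}

\begin{lemma}\label{lem:smooth}
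Let Assumption~\ref{ass:noise} hold and let $N$ be large. Let $Y$ be a central action, feasible at some state.
\begin{enumerate}
\item For any action $Y'$ feasible at any state, $\dTV(\nu_Y,\nu_{Y'})\le C\norm{Y-Y'}_1/\sqrt N$.
\item If (R) holds, then $|\nu_Yg-\bar g_N|\le C\eN$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a spanning tree on each $\cS_j$ in the graph of Assumption~\ref{ass:noise}. For each of the $S-M$ edges $f=\{s',s''\}$, let $v_f=e_{s'}-e_{s''}$ and fix a pair in $B$ that witnesses the edge. The $v_f$ form a basis of the lattice $\Lambda$. The coefficient of $v_f$ in $v\in\Lambda$ is the sum of $v$ over one side of $f$, so its absolute value is at most $\norm v_1$. Let $p_1>0$ be a lower bound on the two transition probabilities of every witness.

Let $W$ be any nonnegative integer vector with $W\ge\sigma N/4$ on $B$, and let $Z\sim\nu_W$. To each edge assign $n_1=\lfloor\sigma N/(4S)\rfloor$ arms of its witness pair, using disjoint sets of arms. The move of such an arm can be generated in two stages. With probability $2p_1$ it tosses a fair coin between $s'$ and $s''$, and otherwise it uses the residual law. Condition on which arms toss coins and on the moves of all other arms. Then
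\begin{equation}\label{eq:coins}
Z=z_0+\sum_fZ_fv_f,
\end{equation}
where $z_0$ is fixed and the $Z_f\sim\mathrm{Bin}(n_f,1/2)$ are independent. Each $n_f$ has law $\mathrm{Bin}(n_1,2p_1)$. So, outside an event of probability $C\eN$, all $n_f$ are at least $p_1n_1$.

The distance between $\mathrm{Bin}(n_f,1/2)$ and its shift by one equals its largest atom, which is at most $n_f^{-1/2}$. Hence \eqref{eq:coins} gives
\begin{equation}\label{eq:shift}
\dTV(Z,Z+v)\le C\norm v_1/\sqrt N,\qquad v\in\Lambda.
\end{equation}
For (a) we may assume $\norm{Y-Y'}_1\le\sqrt N$. Then $W=\min\{Y,Y'\}$ is at least $\sigma N/4$ on $B$. Samples from $\nu_Y$ and $\nu_{Y'}$ can be written as $Z+Z'$ and $Z+Z''$, where $Z\sim\nu_W$ is independent of $(Z',Z'')$. We have $Z'-Z''\in\Lambda$ and $\norm{Z'-Z''}_1\le\norm{Y-Y'}_1$. Condition on $(Z',Z'')$ and apply \eqref{eq:shift}.

For (b) take $W=Y$. Every nontrivial Fourier coefficient of $Z_f\bmod L$ has modulus at most $\cos(\pi/L)^{n_f}$. By \eqref{eq:coins}, the coset of $Z$ in $\cL_N/L\Lambda$ is within $C\eN$ of uniform in total variation. The function $g$ is bounded and depends only on this coset.
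\end{proof}

\subsection{Step 4: Stability of the Learned Policy}

Let $\Rhat$ be the set on which $\PiGh$ takes greedy steps. The next lemma, proved in Appendix~\ref{app:stable}, includes $\PiG$ as the case $\Phat=P$.

\begin{lemma}\label{lem:stable}
There are constants $\delta_0,C_0,T_0>0$ such that the following hold for large $N$ whenever $\norm{\Phat-P}\le\delta\le\delta_0$.
\begin{enumerate}
\item The greedy policy of $\Phat$ is defined, and $\cR^-\subseteq\Rhat\subseteq\cR^+$.
\item At $X\in\Rhat$ its action $Y$ is central, with $\ell(Y)\le3G$ and
\[
\ell(Y)-g(X)\le e(\delta)\triangleq C_0\delta\cdot\I\{C_0\delta\ge\gamma\}.
\]
\item Under $\PiGh$, $\P(X_t\notin\Rhat)\le C\eN$ for all $t\ge T_0$ and all initial states. If $X_0\in\Rhat$, this holds for all $t\ge0$.
\end{enumerate}
\end{lemma}

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}

\paragraph{Proof roadmap.}
We first show that after $O(\log N)$ steps, any policy with small losses has nearly the same state law as $\PiG$ (Lemma~\ref{lem:couple}). This implies that the nonlinear part of the optimal bias is $O(\log N)$ on $\cR$ (Lemma~\ref{lem:bias}). By Lemma~\ref{lem:smooth}, changing the action of one arm then changes its expected value by only $O(\log N/\sqrt N)$. This cannot make up for an immediate loss of $\gamma$ (Lemma~\ref{lem:adv}). Throughout the section $N$ is large.

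\medskip
Since $\ell_t\le CN$, Lemma~\ref{lem:stable} shows that under $\PiG$,
\begin{equation}\label{eq:greedyloss}
\E\ell_t\le G+1\quad\text{for }t\ge T_0,\text{ and for all }t\text{ if }X_0\in\cR.
\end{equation}
Put $q_1=(1+q)/2$ and $\tau=T_0+1+\lceil\log N/\log(1/q_1)\rceil$.

\begin{lemma}\label{lem:couple}
Let $(X_t)$ follow $\PiG$, and let $(X'_t)$ follow any stationary policy, with actions $Y'_t$ and losses $\ell'_t$. For arbitrary initial laws,
\[
\dTV(X_\tau,X'_\tau)\le\frac C{\sqrt N}\Big(1+\sum_{t<\tau}\E\ell'_t\Big).
\]
\end{lemma}

\begin{proof}
Couple the two systems as follows. For each pair $(s,a)$, let $\min\{Y_t(s,a),Y'_t(s,a)\}$ arms make the same moves in both. The other arms, which number $\norm{Y_t-Y'_t}_1$ in total, move independently. By Lemma~\ref{lem:corner}(a),
\begin{equation}\label{eq:diff}
Y_t-Y'_t=(X_t-X'_t)D+w_t,\qquad\norm{w_t}_1\le\kappa(\ell_t+\ell'_t).
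\end{equation}
Thus $X_{t+1}-X'_{t+1}=(X_t-X'_t)\Phi+w_tP+\chi_t$. Given the past, $\chi_t$ is a sum of $\norm{Y_t-Y'_t}_1$ independent, centered, bounded vectors. The conditional mean of $\norm{\chi_t}_U$ is therefore at most
\[
C\sqrt{\norm{Y_t-Y'_t}_1}\le\frac{1-q}{2d}\norm{Y_t-Y'_t}_1+C.
\]
Let $a_t=\E\norm{X_t-X'_t}_U$. Using \eqref{eq:contract} and \eqref{eq:diff}, we obtain
\[
a_{t+1}\le q_1a_t+C(1+\E\ell_t+\E\ell'_t).
\]
Iterate from $t=T_0$, where $a_{T_0}\le CN$, and use \eqref{eq:greedyloss}. The choice of $\tau$ gives $a_{\tau-1}\le C(1+\sum_{t<\tau}\E\ell'_t)$. By \eqref{eq:diff}, the same bound holds for $\E\norm{Y_{\tau-1}-Y'_{\tau-1}}_1$.

By convexity, $\dTV(X_\tau,X'_\tau)\le\E\,\dTV(\nu_{Y_{\tau-1}},\nu_{Y'_{\tau-1}})$. By Lemma~\ref{lem:stable}, $Y_{\tau-1}$ is central except with probability $C\eN$. Now apply Lemma~\ref{lem:smooth}(a).
\end{proof}

\paragraph{The optimal gain is constant.}
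Take an optimal stationary policy, and a recurrent class $\mathcal Z$ of it with the largest gain. That gain is $\max_X\rho^\star(X)$. By \eqref{eq:telescope} and \eqref{eq:greedyloss}, the average loss on $\mathcal Z$ is at most $G+1$. Start $(X'_t)$ from the stationary law of $\mathcal Z$. By Lemma~\ref{lem:couple}, from any state, $\PiG$ is in $\mathcal Z$ at time $\tau$ with probability at least $1/2$. So $\PiG$ reaches $\mathcal Z$ almost surely. Switching to the optimal policy at that time attains the largest gain from every state.

\medskip
Let $H$ be any solution of \eqref{eq:acoe}. Let $V(X)$ be $Xh-H(X)$, shifted by a constant so that $\min V=0$. Put $\ell^\star=N(\rhorel-\rho^\star)\in[0,G+1]$ and
\[
\Gamma(X,Y)\triangleq\ell(Y)+\nu_YV-V(X)-\ell^\star.
\]
By \eqref{eq:loss}, equation \eqref{eq:acoe} says that $\min_{Y\in\cY(X)}\Gamma(X,Y)=0$. Its maximizers are the actions with $\Gamma(X,Y)=0$. For any policy and any $T$,
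\begin{equation}\label{eq:advsum}
\sum_{t<T}\E\ell_t=T\ell^\star+\E V(X_0)-\E V(X_T)+\sum_{t<T}\E\,\Gamma(X_t,Y_t).
\end{equation}

\begin{lemma}\label{lem:bias}
We have $V_{\max}\triangleq\max_{\cX_N}V\le CN$ and $V_{\cR}\triangleq\max_{\cR}V\le C\log N$.
\end{lemma}

\begin{proof}
Start $(X'_t)$ at a zero of $V$, and let it follow a stationary policy with $\Gamma=0$. By \eqref{eq:advsum},
\[
\sum_{t<\tau}\E\ell'_t+\E V(X'_\tau)=\tau\ell^\star\le C\log N,
\]
and both terms on the left are nonnegative. Let $(X_t)$ follow $\PiG$ from a state $X$. Lemma~\ref{lem:couple} gives $\dTV(X_\tau,X'_\tau)\le1/2$. Hence
\begin{align*}
\E V(X_\tau)&\le\E\min\{V(X_\tau),V_{\cR}\}+V_{\max}\P(X_\tau\notin\cR)\\
&\le C\log N+\tfrac12V_{\cR}+C\eN V_{\max}.
\end{align*}
Since $\Gamma\ge0$ and $\ell^\star\ge0$, equation \eqref{eq:advsum} gives $V(X)\le\sum_{t<\tau}\E\ell_t+\E V(X_\tau)$. By \eqref{eq:greedyloss}, the sum is at most $CN$ for every $X$, and at most $C\log N$ for $X\in\cR$. Maximizing over all $X$ gives $V_{\max}\le CN+\frac34V_{\max}$, which is the first bound. Maximizing over $X\in\cR$ then gives $V_{\cR}\le C\log N+\frac12V_{\cR}$.
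\end{proof}

\begin{lemma}\label{lem:adv}
Let $X\in\cR^+$. Every action with $\Gamma(X,Y)=0$ solves \eqref{eq:ip}. Every solution $Y^\circ$ of \eqref{eq:ip} has $\Gamma(X,Y^\circ)\le C\log N/\sqrt N$.
\end{lemma}

\begin{proof}
Let $Y^\circ$ solve \eqref{eq:ip}, let $Y\in\cY(X)$, and put $z=\ell(Y)-g(X)\ge0$. By Lemma~\ref{lem:corner}, $Y^\circ$ is central and $\norm{Y-Y^\circ}_1\le\kappa(2G+z)$. Let $\widetilde V=\min\{V,V_{\cR}\}$. Then
\begin{align*}
\nu_YV\ge\nu_Y\widetilde V
&\ge\nu_{Y^\circ}\widetilde V-V_{\cR}\,\dTV(\nu_Y,\nu_{Y^\circ})\\
&\ge\nu_{Y^\circ}V-V_{\max}\big(1-\nu_{Y^\circ}(\cR)\big)-V_{\cR}\,\dTV(\nu_Y,\nu_{Y^\circ}).
\end{align*}
Lemmas~\ref{lem:contract}(a), \ref{lem:smooth}(a) and~\ref{lem:bias} bound the last two terms. With $\epsilon_N=C\log N/\sqrt N$ we get
\[
\Gamma(X,Y)\ge\Gamma(X,Y^\circ)+z-\epsilon_N(1+z).
\]
If $Y$ does not solve \eqref{eq:ip}, then $z\ge\gamma$ by Lemma~\ref{lem:corner}(c). The right side is then positive as soon as $\epsilon_N<\gamma/2$. This proves the first claim. For the second, take $Y$ with $\Gamma(X,Y)=0$, so that $z=0$.
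\end{proof}

\paragraph{Completing the proof of Theorem~\ref{thm:exact}.}
Parts (a) and (b) follow from Lemmas~\ref{lem:bias} and~\ref{lem:adv}. For (c), fix an optimal stationary policy and an initial state. Run the policy from the Ces\`aro limit of its state laws, so that the process is stationary. By optimality and \eqref{eq:advsum}, $\Gamma(X_0,Y_0)=0$ almost surely. Thus $Y_0$ solves \eqref{eq:ip} whenever $X_0\in\cR$.

It remains to bound $p_{\mathrm{out}}=\E I_0$, where $I_t=\I\{X_t\notin\cR\}$. Multiply the equation $\Gamma(X_0,Y_0)=0$ by $I_0$ and use stationarity:
\[
\E[\ell_0I_0]=\ell^\star p_{\mathrm{out}}+\E[V(X_1)(I_1-I_0)]
\le(G+1)p_{\mathrm{out}}+V_{\max}\P(X_0\in\cR,\ X_1\notin\cR).
\]
The last term is at most $C\eN$ by Lemma~\ref{lem:contract}(a). A loss above $u_0N$ can occur only outside $\cR$. So Lemma~\ref{lem:contract}(b) and Markov's inequality give
\[
p_{\mathrm{out}}\le\frac{T_1\E[\ell_0I_0]}{u_0N}+C\eN\le\frac CN\,p_{\mathrm{out}}+C\eN.
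\]
Hence $p_{\mathrm{out}}\le C\eN$. \qed

\section{Proofs of Theorems~\ref{thm:plan}--\ref{thm:rb}}\label{sec:gaps}

\paragraph{Proof roadmap.}
We prove a lower bound on the cumulative loss of every policy and a matching upper bound for $\PiGh$. Lemma~\ref{lem:rational} does this for rational costs, by a direct argument whose constants do not involve $\gamma$. Lemma~\ref{lem:real} does it for real costs, using Section~\ref{sec:exact}. In both lemmas Assumptions~\ref{ass:reg} and~\ref{ass:noise} hold, $N$ is large, $\norm{\Phat-P}\le\delta\le\delta_0$, and the horizon and initial state are arbitrary.

\begin{lemma}\label{lem:rational}
Under (R), for every policy $\Pi$,
\[
\sum_{t<T}\E^\Pi\ell_t\ge T(\bar g_N-C\eN)-C,\qquad
\sum_{t<T}\E^{\PiGh}\ell_t\le T\big(\bar g_N+e(\delta)+C\eN\big)+CN.
\]
\end{lemma}

\begin{proof}
Consider $\PiGh$ and a time $t>T_0$. By Lemma~\ref{lem:stable}, $\E\ell_t\le\E g(X_t)+e(\delta)+C\eN$, and $Y_{t-1}$ is central except with probability $C\eN$. Lemma~\ref{lem:smooth}(b) gives $\E g(X_t)\le\bar g_N+C\eN$. The first $T_0+1$ steps contribute at most $CN$. This proves the upper bound.

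Now fix any policy and put $p_t=\P(\ell_t>u_0N)$. Since $\ell_t\ge g(X_t)$ and $g\le G$,
\begin{equation}\label{eq:pay}
\E\ell_t\ge\E g(X_t)+(u_0N-G)p_t.
\end{equation}
By Lemma~\ref{lem:corner}(d), $Y_t$ is central if $X_t\in\cR$ and $\ell_t\le u_0N$. So for $t\ge T_1$, Lemma~\ref{lem:contract}(b) bounds the probability that $Y_t$ is not central by $\sum_{i=t-T_1}^tp_i+C\eN$. Since $g\ge0$, Lemma~\ref{lem:smooth}(b) yields
\begin{equation}\label{eq:save}
\E g(X_{t+1})\ge\bar g_N-G\sum_{i=t-T_1}^tp_i-C\eN,\qquad t\ge T_1.
\end{equation}
Substitute \eqref{eq:save} into \eqref{eq:pay} and sum. Each $p_i$ occurs in at most $T_1+1$ of the sums in \eqref{eq:save}, so
\[
\sum_{t<T}\E\ell_t\ge T(\bar g_N-C\eN)-(T_1+1)G+\big(u_0N-(T_1+2)G\big)\sum_{t<T}p_t.
\]
The last term is nonnegative for large $N$.
\end{proof}

\begin{lemma}\label{lem:real}
Suppose that $C_0\delta<\gamma$. Let $\epsilon_N=0$ if (T) holds, and $\epsilon_N=C\log N/\sqrt N$ otherwise. For every policy $\Pi$,
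\[
\sum_{t<T}\E^\Pi\ell_t\ge T\ell^\star-CN,\qquad
\sum_{t<T}\E^{\PiGh}\ell_t\le T\big(\ell^\star+\epsilon_N+C\eN\big)+CN.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bias}, $0\le V\le CN$ and $0\le\Gamma\le CN$. The first bound follows from \eqref{eq:advsum}. Since $e(\delta)=0$, the action of $\PiGh$ at $X\in\Rhat\subseteq\cR^+$ solves the true problem \eqref{eq:ip}. Under (T) that problem has only one solution. In either case Lemma~\ref{lem:adv} gives $\Gamma\le\epsilon_N$ for this action. By Lemma~\ref{lem:stable}(c), $\E\,\Gamma(X_t,Y_t)\le\epsilon_N+C\eN$ for $t\ge T_0$. Apply \eqref{eq:advsum} again.
\end{proof}

In the four proofs below we take $N$ large. The remaining values of $N$ are covered by increasing $C$, because rewards are bounded.

\begin{proof}[Proof of Theorem~\ref{thm:plan}]
Apply Lemmas~\ref{lem:rational} and~\ref{lem:real} with $\Phat=P$ and $\delta=0$. Substitute them into \eqref{eq:telescope}, divide by $NT$ and let $T\to\infty$. This gives all three bounds.

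For periodicity, suppose that the $\alpha_k$ are rational, and take a rational $x\in\cX$. The vector $w\in\R^B$ with $wJ=x$ and $wc_k=\alpha_k$ for $k\in\cK$ is rational. Choose a positive integer $N_1$ with $N_1w$ integral. Then $Y\mapsto Y+N_1w$ is a loss-preserving bijection between the corner sets for $(N,X)$ and $(N+N_1,X+N_1x)$. Hence $\bar g_{N+N_1}=\bar g_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
By \eqref{eq:sample}, $\norm{\Phat-P}\le\delta\triangleq\sqrt{2\iota/n}$ with probability at least $1-\eta$. This event does not involve $N$ or $X$. In (a), the sample size ensures $\delta\le\delta_0$ and $C_0\delta<\gamma$, so $e(\delta)=0$. The claim follows from \eqref{eq:telescope} and Lemma~\ref{lem:rational} or~\ref{lem:real}. In (b), it ensures $\delta\le\delta_0$, and we use Lemma~\ref{lem:rational} with $e(\delta)\le C_0\delta$.

The proof of (b) does not use the size of $\gamma$. Its constants depend on the kernel only through the following data:
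\begin{itemize}[itemsep=0pt,topsep=2pt]
\item the sets $B$ and $\cK$;
\item upper bounds on $h$, on $U$, and on the inverse of the map $\Psi_P$ in Lemma~\ref{lem:perturb};
\item lower bounds on $\sigma$, on $\Delta$ off $B$, on $\lambda$ on $\cK$, and on a fixed set of positive entries of $P$.
\end{itemize}
By Lemma~\ref{lem:perturb}, the same data are valid throughout a neighborhood of $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Let $P^\circ$ be the chain induced by $\pi^\circ$. It dominates $(\theta/A)P^{\pi^\star}$ entrywise. By ergodicity, there are constants $t_0$ and $p\in(0,1]$ with
\begin{equation}\label{eq:primitive}
\big(x(P^\circ)^t\big)(s)\ge p\qquad\text{for all }x\in\cX,\ s\in\cS,\ t\ge t_0.
\end{equation}
Put $p_2=\theta p/(4A)$ and $T_2=t_0+\lceil1/p_2\rceil$. During exploration,
\[
\norm{X_t-X_0(P^\circ)^t}_1\le\sum_{i=1}^t(2SA+\norm{\xi_i}_1).
\]
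By \eqref{eq:hoeffding}, the right side is at most $pN/2$ for all $t\le T_2$, except with probability $C\eN$. In that case every exploration step $t\in[t_0,T_2)$ has $Y_t(s,a)\ge\theta pN/(2A)-1\ge p_2N$ for all pairs. So exploration ends by time $T_2$.

We may generate the transitions by reading, for each pair, successive entries of an independent i.i.d.\ sequence. The estimate $\Phat$ uses the first $N$ entries of each sequence. Put $\delta=\min\{\delta_0,\gamma/(2C_0)\}$. By \eqref{eq:sample} with $n=N$, we have $\norm{\Phat-P}\le\delta$ except with probability $C\eN$.

The two exceptional events contribute at most $CNT\eN$ to the expected loss, and the factor $N$ is absorbed by increasing $C$. Otherwise exploration contributes at most $CNT_2$. Condition on the history at the end of exploration, and suppose that it ended by time $T_2$ with $\norm{\Phat-P}\le\delta$. Losses are nonnegative, so the remaining expected loss is at most that of $T$ steps of $\PiGh$. By Lemma~\ref{lem:rational} or~\ref{lem:real}, this exceeds the $T$-step loss of any policy, from any state, by at most $CN+CT\eN$. Equation \eqref{eq:telescope} completes the proof.
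\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rb}]
Impose the budget as an equality in $\cY(X)$ and $\Yc(X)$. Then $\ell(Y)=Y\Delta$, and the last coordinate in \eqref{eq:inj} is always zero. So Lemma~\ref{lem:corner}(a) and (d) hold for any sign of $\lambda$.

Non-degeneracy means that exactly one state has both actions in $B$. In every other state $\Ybar(X)$ gives all arms the same action, and the exceptional state receives the rest of the integer budget. So $\Ybar(X)$ is integral, $g\equiv0$, and we may take $G=0$.

The steering rule spends exactly the budget, and $P^\circ\ge\min\{\alpha,1-\alpha\}P^{\pi^\star}$. Thus Lemmas~\ref{lem:contract} and~\ref{lem:stable} and the analysis of exploration apply, with $\min\{\alpha,1-\alpha\}$ in place of $\theta/A$. None of them uses Assumption~\ref{ass:noise}. For $\delta\le\delta_0$, Lemma~\ref{lem:stable} gives $\ell\le3G=0$ on $\Rhat$, and hence $\sum_{t<T}\E^{\PiGh}\ell_t\le CN+CT\eN$. Every policy has nonnegative loss. These two bounds replace Lemma~\ref{lem:rational} in the proofs of Theorems~\ref{thm:learn}(a) and~\ref{thm:online}.
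\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{The Two-State Family}

Take $M=K=1$, $\alpha_1=1$, $\cS=\{1,2\}$ and $\cA=\{0,1,2,3\}$, with
\[
c_1(1,\cdot)=(0,2,1,1),\quad c_1(2,\cdot)=(0,1,1,1),\quad
r(1,\cdot)=(0,2,\tfrac12,\tfrac12),\quad r(2,\cdot)=(0,3,0,0).
\]
Let $P_b(2\mid1,2)=\frac12+b$ and $P_b(2\mid1,3)=\frac12-b$. All other transitions are uniform.

The primal point $y^\star(1,0)=y^\star(1,1)=\frac14$, $y^\star(2,1)=\frac12$ has value $2$. So does the dual point $\zeta=\lambda=1$, $h=(0,2)^\top$, for which
\[
\Delta(1,\cdot)=(0,0,\tfrac12-2b,\tfrac12+2b),\qquad\Delta(2,\cdot)=(2,0,3,3).
\]
Both points are therefore optimal. The solution is non-degenerate and $\Phi=0$, so both assumptions hold.

An action that uses only pairs in $B$ leaves $X(1)-2Y(1,1)$ units of budget unused. If $X(1)$ is even this can be made zero. If $X(1)$ is odd it is at least one, and the cheapest remedy is to give one arm in state $1$ the better of actions $2$ and $3$. Hence
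\[
g(X)=(\tfrac12-2|b|)\,\I\{X(1)\text{ odd}\},
\]
and this value is attained by a feasible action at every state.

\paragraph{Part (a).} For $b=0$ the parity of $X_t(1)$ is uniform for $t\ge1$ under every policy. The least average loss is thus $1/4$. A policy restricted to $B$ and the null action loses at least $1$ in every odd state, so its average loss is at least $1/2$.

\paragraph{Part (b).} Let $\ell_\pm$ be the losses under $P_{\pm b}$. The function $g$ is the same for both kernels. The average of $\ell_+$ and $\ell_-$ is the loss under $P_0$. So in an odd state every action satisfies
\begin{equation}\label{eq:twopoint}
(\ell_+-g)+(\ell_--g)\ge1-(1-4b)=4b.
\end{equation}
Fix a stationary policy, which may be randomized and may depend on the labeled state in $\{1,2\}^N$. Let $E_\pm$ be its expected long-run average of $\ell_\pm-g$ under $P_{\pm b}$. We claim that $\max\{E_+,E_-\}\ge b/2$.

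Suppose not, and let $\mu_\pm$ be the Ces\`aro limits of the laws of the labeled state. Each arm with a biased transition adds at least $3/8$ to the loss. It adds at most $b$ to the total variation distance of the next labeled state from uniform. Since $g\le1/2$,
\[
\dTV(\mu_\pm,\mathrm{uniform})\le\tfrac83b\,(\tfrac12+E_\pm)\le\tfrac18.
\]
Let $f_\pm$ be the conditional mean of $\ell_\pm-g$ given the labeled state, truncated at $4b$. By \eqref{eq:twopoint}, $f_++f_-\ge4b$ on the odd states, which have uniform measure $1/2$. Therefore
\[
E_++E_-\ge\mu_+f_++\mu_-f_-\ge2b-2\cdot4b\cdot\tfrac18=b.
\]
This contradiction proves the claim.

After any action, the probability of an odd state is within $(2b)^N/2\le2b^2$ of $1/2$. So the average of $g$ is at least $\frac14-b-b^2$. The policy that attains $g$ at every state always leaves some arm with a uniform transition, and its average loss is exactly $\frac14-b$. Hence the gap of our policy under $P_{\pm b}$ is at least $(E_\pm-b^2)/N$. Under one of the two kernels it is at least $b/(3N)=1/(48N\sqrt n)$.

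The relative entropy between the two laws of the data is
\[
4nb\log\frac{1+2b}{1-2b}\le\frac{16nb^2}{1-2b}\le\frac1{14}.
\]
By Pinsker's inequality their total variation distance is below $1/5$. Every output fails under at least one kernel, so the two failure probabilities sum to at least $4/5$.

\subsection{An Instance with Disconnected Noise}

For part (c), take $M=1$, $\cS=\{1,2,3\}$, $\cA=\{0,1\}$ and $(\alpha_1,\alpha_2)=(\frac15,\frac25)$. The null action earns nothing, and
\[
r(\cdot,1)=(-2,4,5),\qquad c_1(\cdot,1)=(1,0,0),\qquad c_2(\cdot,1)=(0,2,1).
\]
The pair $(1,1)$ leads to state $3$. Every other pair leads to a uniform state in $\{1,2\}$.

The primal point $y^\star(\cdot,0)=(\frac15,\frac3{10},0)$, $y^\star(\cdot,1)=(\frac15,\frac1{10},\frac15)$ has value $1$. So does the dual point $\zeta=0$, $\lambda=(1,2)$, $h=(0,0,3)^\top$. The only pair outside $B$ has $\Delta(3,0)=3$. The solution is ergodic and non-degenerate and $\Phi=0$, so Assumption~\ref{ass:reg} holds.

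Let $N/5$ be an odd integer. On $\cR$ we have $X(1)\ge N/5$, and \eqref{eq:ip} activates $N/5$ arms in state $1$ because $Q(1,1)>Q(1,0)$. The next state then has $X(3)=N/5$. There every action either idles an arm in state $3$, with loss at least $3$, or leaves an odd amount of the second budget, with loss at least $2$. By Lemma~\ref{lem:stable}(c), the average loss of $\PiG$ is at least $2-o(1)$.

Consider instead the policy that activates $\min\{X(1),N/5-1\}$ arms in state $1$, then as many as possible in state $3$, then as many as possible in state $2$. At each time $t\ge2$, except with exponentially small probability, $X_t(3)=N/5-1$ and $X_t(1),X_t(2)\ge N/5$. The second budget is then used exactly, and the loss is $\lambda_1=1$. The average loss of this policy is $1+o(1)$. \qed

\section{Conclusion}

For regular WCMDPs with finitely many types and connected noise, the optimal policy solves a one-step integer program at all but an exponentially small fraction of steps. This improves the best known optimality gap from $O(1/N)$ to $e^{-\Omega(N)}$, for all rational costs and for almost all rewards otherwise. The optimal action is a discrete choice with a margin that does not shrink with $N$. It can therefore be learned from a constant number of samples, or online in a constant number of steps.

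The constants depend on the instance, and we have not optimized them. Our arguments do not cover fully heterogeneous arms, or degenerate or unstable fixed points. Theorem~\ref{thm:lower}(c) shows that partly deterministic dynamics call for lookahead in the rounding. Finding the optimal rounding in that case is a natural next problem.

\appendix

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

Adding a constant to $h$ on one type changes neither $\Delta$ nor the solutions of \eqref{eq:ip}. In the appendices we normalize $h$ and $\widehat h$ to have sum zero on each type.

\subsection{LP Perturbation}

\begin{lemma}\label{lem:perturb}
Suppose that $\norm{\Phat-P}\le\delta\le1/C$. Then the LP for $\Phat$ has a unique primal solution and a unique normalized dual solution. They satisfy Assumption~\ref{ass:reg} with the same $B$, $\cK$ and $D$. The quantities $\widehat y^\star,\widehat h,\widehat\lambda,\widehat\Delta,\widehat Q,\widehat U$ and $\widehat\varepsilon$ are within $C\delta$ of their true values.
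\end{lemma}

\begin{proof}
Consider the linear map
\[
\Psi_P:\R^B\to\cV\times\R^M\times\R^{\cK},\qquad
w\mapsto\big(wJ-wP,\ ((wJ)(\cS_j))_j,\ (wc_k)_{k\in\cK}\big).
\]
Both spaces have dimension $S+|\cK|$. If $\Psi_P(w)=0$, then $v=wJ$ lies in $\cV$ and $w=vD$. Hence $v=wP=v\Phi$, and local stability forces $v=0$ and $w=0$. So $\Psi_P$ is invertible.

We have $\Psi_P(y^\star)=(0,\beta,\alpha_{\cK})$. The equations $\Delta=0$ on $B$ say that the adjoint of $\Psi_P$ maps $(h,\zeta,\lambda_{\cK})$ to the restriction of $r$ to $B$. For small $\delta$, solve these two systems with $\Psi_{\Phat}$ in place of $\Psi_P$, and put $\widehat\lambda_k=0$ for $k\notin\cK$. The solutions move by at most $C\delta$. All strict inequalities therefore persist: $\widehat y^\star>0$ on $B$, the budgets outside $\cK$ are slack, $\widehat\Delta>0$ off $B$, and $\widehat\lambda>0$ on $\cK$. The two solutions are feasible and complementary, and so they are optimal.

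By complementary slackness with this pair, any optimal primal or dual solution solves the same invertible system. This gives uniqueness. The matrix $D$ depends only on $B$, $\cK$ and the costs. Ergodicity persists because positive entries of $P^{\pi^\star}$ stay positive. Finally, $\widehat\Phi-\Phi$ is $O(\delta)$. The matrices of spectral radius below one form an open set, and on it the solution of $U=I+\Phi U\Phi^\top$ is a smooth function of $\Phi$.
\end{proof}

\subsection{Convergence of the Steering Rule}

The next lemma is in the spirit of \citet{goldsztajn} and \citet{yan}. We include a short proof.

\begin{lemma}\label{lem:steer}
The map $F(x)=\psi(x)P$ is Lipschitz from $\cX$ to $\cX$. With $t_0$ and $p$ as in \eqref{eq:primitive}, its iterates satisfy $\norm{F^t(x)-\mu^\star}_1\le2(1-p)^{\lfloor t/t_0\rfloor}$.
\end{lemma}

\begin{proof}
The function $m$ is Lipschitz because $\mu^\star>0$, and so is $F$. Put $x_t=F^t(x)$, $m_t=m(x_t)$ and $z_t=x_t-m_t\mu^\star\in(1-m_t)\cX$. Since $y^\star P=\mu^\star$, we have $x_{t+1}=m_t\mu^\star+z_tP^\circ$. So $m_t$ is nondecreasing, and
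\[
z_{t_0}=z_0(P^\circ)^{t_0}-\sum_{t<t_0}(m_{t+1}-m_t)\,\mu^\star(P^\circ)^{t_0-1-t}.
\]
By the definition of $m$, the vector $z_{t_0}$ has a zero coordinate. There the first term is at least $p(1-m_0)$ by \eqref{eq:primitive}, and the sum is at most $m_{t_0}-m_0$. Hence $1-m_{t_0}\le(1-p)(1-m_0)$. Iterate, and use $\norm{x_t-\mu^\star}_1\le2(1-m_t)$.
\end{proof}

\subsection{Completing the Proof}

(a) By Lemma~\ref{lem:perturb}, the policy is defined. The functions $\norm{x-\widehat\mu^\star}_{\widehat U}-\widehat\varepsilon$ and $\norm{x-\mu^\star}_U-\varepsilon$ differ by at most $C\delta$ on $\cX$. The inclusions follow once $C\delta_0\le\omega\varepsilon$.

(b) Let $X\in\Rhat\subseteq\cR(2\varepsilon)$. Let $Y$ be the action of $\PiGh$, and let $Y^\circ$ solve the true problem \eqref{eq:ip}. Then $\ell(Y^\circ)=g(X)$ and $Y\widehat Q\ge Y^\circ\widehat Q$. By Lemmas~\ref{lem:corner}(a) and~\ref{lem:perturb}, for some constant $C_1$,
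\[
\ell(Y)-g(X)=(Y^\circ-Y)Q\le(Y^\circ-Y)(Q-\widehat Q)\le C_1\delta\,\big(\ell(Y)+g(X)\big).
\]
If $C_1\delta_0\le1/2$, this gives $\ell(Y)\le3g(X)\le3G$. It then gives $\ell(Y)-g(X)\le C_0\delta$ with $C_0=4C_1G+1$. When $C_0\delta<\gamma$, the difference is zero by Lemma~\ref{lem:corner}(c). The action is central by Lemma~\ref{lem:corner}(d).

(c) By Lemma~\ref{lem:steer}, there is a constant $T_0$ with $\norm{F^{T_0}(x)-\mu^\star}_U\le\varepsilon/4$ on $\cX$. Consider a window of at most $T_0$ consecutive steps in which $\norm{\xi}_U\le uN$, where $u\le\omega\varepsilon$ is a constant chosen below. By (a), (b) and Lemma~\ref{lem:contract}(a), once the process is in $\Rhat$ it stays there for the rest of the window.

Suppose that the window has length $T_0$ and that all its steps are steering steps. By Lemma~\ref{lem:perturb}, $\widehat\psi-\psi$ is $O(\delta)$ uniformly on $\cX$. So each step satisfies
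\[
\norm{X_{i+1}/N-F(X_i/N)}_U\le C(\delta+1/N)+u.
\]
Since $F$ is Lipschitz and $T_0$ is fixed, the final state lies in $\cR(\varepsilon/4+C(\delta+1/N+u))$. For small constants $u$ and $\delta_0$ and large $N$, this set is contained in $\cR(\varepsilon/2)\subseteq\cR^-\subseteq\Rhat$.

Thus every such window of length $T_0$ ends in $\Rhat$, and so does every shorter one that starts in $\Rhat$. By \eqref{eq:hoeffding}, the noise condition fails on a given window with probability at most $C\eN$. Apply this to the window of length $\min\{t,T_0\}$ that ends at time $t$. \qed

\section{Ties Are Exceptional}\label{app:generic}

Fix the kernel, the costs, the budgets and the type fractions. We show that the reward vectors that satisfy Assumption~\ref{ass:reg} but violate (T) form a Lebesgue null set.

Fix sets $B$ and $\cK$ that satisfy the non-degeneracy condition, and a nonzero $w\in\Z^{SA}$ with $wJ=0$. By \eqref{eq:dual}, a reward vector whose LP solution has these sets is a linear function of the parameters
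\[
\zeta,\qquad h,\qquad(\lambda_k)_{k\in\cK},\qquad(\Delta(s,a))_{(s,a)\notin B}.
\]
With $h$ normalized, the parameter space has dimension $M+(S-M)+|\cK|+(SA-|B|)=SA$. Again by \eqref{eq:dual},
\[
wQ=\sum_{k\in\cK}\lambda_k\,wc_k-\sum_{(s,a)\notin B}w(s,a)\Delta(s,a).
\]
This is a nonzero linear form in the parameters, because the map \eqref{eq:inj} is injective. Hence the rewards with $wQ=0$ lie in a subspace of dimension at most $SA-1$. There are only countably many triples $(B,\cK,w)$. \qed

\end{document}
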